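\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ml}{\mathcal{L}_{\mathsf{ML}}}
\newcommand{\cl}{\mathcal{L}_{\mathsf{CV}}}
\newcommand{\mle}{\hat{\ell}_{\mathsf{ML}}^f(X_n)}
\newcommand{\cle}{\hat{\ell}_{\mathsf{CV}}^f(X_n)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\title{Sharp Asymptotics of Maximum Likelihood and Cross-Validation Lengthscale Estimators for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lengthscale of a Gaussian process is usually fitted by maximum likelihood or cross-validation. For the Gaussian kernel and a fixed univariate response function, Pramanick and Karvonen recently bounded both estimators from below, leaving upper bounds and higher dimensions open. We prove a lower bound for maximum likelihood that holds for arbitrary points in every dimension $d$. We match it from above for three families of functions, for arbitrary points if $d=1$ and for quasi-uniform or random points if $d\ge2$. In particular, for every function of bandwidth $R$ the estimator is asymptotic to $\sqrt{2(1+1/d)\log n}/R$. For cross-validation on the line we remove a factor four from the known bound and prove a convergence that had been observed numerically. For bandlimited functions the cross-validation estimator is asymptotically at least $\sqrt{6\log n}/R$, and the constant $6$ is optimal, so the two estimators are not asymptotically equivalent. If $d\ge2$, the known lower bounds for cross-validation extend to quasi-uniform and random points but fail for arbitrary points.
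\end{abstract}

\section{Introduction}

Gaussian process (GP) models supply predictions together with measures of their uncertainty, and both depend strongly on the hyperparameters of the covariance kernel. This article concerns the lengthscale $\ell>0$ of the Gaussian kernel
\[
K_\ell(x,x')=\exp\bigg(-\frac{|x-x'|^2}{2\ell^2}\bigg),\qquad x,x'\in\R^d .
\]
A fixed function $f$ is observed without noise at a set $X_n$ of $n$ distinct points in $\Omega=[-1,1]^d$. The lengthscale is selected from $[\delta,\infty)$, where $\delta>0$ is fixed, by maximum likelihood (ML) or leave-one-out cross-validation (CV). We study the resulting estimators $\mle$ and $\cle$ as $n\to\infty$. The sets $X_n$ need not be nested.

\subsection{Related work}

When the data come from the GP itself, the lengthscale of the Gaussian kernel can be estimated consistently. See Loh and Lam~\cite{LohLam} for lattice data and Qaqish, Banerjee and Li~\cite{Qaqish} for noisy data. Xu and Stein~\cite{XuStein} studied ML estimation for deterministic monomial responses. Karvonen~\cite{Karvonen} introduced a general method for bounding parameter estimators when the response is deterministic and applied it to Mat\'ern smoothness.

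The closest work is that of Pramanick and Karvonen~\cite{PK}. For $d=1$ and arbitrary points their Theorem~1.1 contains three results.
\begin{itemize}
\item If $f$ lies in the reproducing kernel Hilbert space (RKHS) $\Hs_\ell$ of $K_\ell$, the lower limits of the ML and CV estimators are at least $\ell$ and $\ell/4$.
\item If $f$ is bandlimited, both estimators are at least of order $\sqrt{\log n}$. For bandwidth $R$ the constants they state are any numbers below $1/R$ for ML and $\sqrt2/(16R)$ for CV.
\item If $|\hat f(\omega)|\le M\exp(-a|\omega|^\gamma)$ with $\gamma>2$, both are at least of order $(\log n)^{(\gamma-2)/(2\gamma)}$.
\end{itemize}
Their proofs use univariate bounds on the Gram determinant by Floater~\cite{Floater} and on the posterior variance by Karvonen and Suzuki~\cite{KS}. They prove no upper bounds and pose the case $d\ge2$ as an open question. In their experiments with sums of Gaussians the two estimators appear to have a common limit, which suggests that the factor four is unnecessary. We know of no later improvement of these results.

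\subsection{Our contributions}

All our results are expressed through one quantity. For a non-zero $f$ that belongs to some $\Hs_\ell$, and for large $T$, put
\begin{equation}\label{eq:ellf}
I_f(\ell)=\frac{1}{(2\pi)^{d/2}}\int_{\R^d}|\hat f(\omega)|^2e^{\ell^2|\omega|^2/2}\,d\omega,
\qquad
\ell_f(T)=\sup\{\ell\ge0: I_f(\ell)\le T\}.
\end{equation}
If $f\in\Hs_\ell$, then $\ell_f(T)\ge\ell$ for large $T$. The upper bounds concern three families, one for each result of~\cite{PK}.
\begin{itemize}
\item[(G)] \emph{Sums of Gaussians:} $f(x)=\sum_{j=1}^m c_j\exp(-|x-z_j|^2/(2\lambda_j^2))$, where $c_1\neq0$, $\lambda_1<\lambda_j$ for $j\ge2$, and $\delta<\sqrt2\lambda_1$. Here $\ell_f(T)\to\sqrt2\lambda_1$.
\item[(B)] \emph{Bandlimited functions:} $0\ne f\in L^2(\R^d)$ with finite bandwidth $R=\sup\{|\omega|:\omega\in\supp\hat f\}$. Here $\ell_f(T)\sim\sqrt{2\log T}/R$.
\item[(P)] \emph{Power exponential Fourier transform:} $f\in L^2(\R^d)$, $\hat f\ge0$, and $\log\hat f(\omega)\sim-a|\omega|^\gamma$ as $|\omega|\to\infty$, where $a>0$ and $\gamma>2$. Here
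\begin{equation}\label{eq:power}
\ell_f(T)\sim(2a\gamma)^{1/\gamma}\bigg(\frac{2\gamma}{\gamma-2}\log T\bigg)^{\frac{\gamma-2}{2\gamma}}.
\end{equation}
\end{itemize}
If only $|\hat f(\omega)|\le M\exp(-a|\omega|^\gamma)$ is assumed, the right-hand side of~\eqref{eq:power} is an asymptotic lower bound on $\ell_f(T)$.

Let $h_n=\sup_{x\in\Omega}\min_i|x-x_i|$ be the fill distance of $X_n=\{x_1,\dots,x_n\}$. We call the points \emph{regular} in each of the following cases:
\begin{itemize}
\item $d=1$, with no further assumption;
\item $d\ge2$ and the points are quasi-uniform, that is, $h_n\le Cn^{-1/d}$ and $|x_i-x_j|\ge cn^{-1/d}$ for $i\ne j$;
\item $d\ge2$ and the points are drawn independently from a density on $\Omega$ that is bounded above and away from zero. Statements then hold almost surely.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $f\neq0$ belong to $\Hs_\ell$ for some $\ell>0$.
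\begin{enumerate}
\item[(i)] For every $d\ge1$ and arbitrary points,
\[
\liminf_{n\to\infty}\frac{\mle}{\ell_f(n^{1+1/d})}\ge1 .
\]
\item[(ii)] If the points are regular and $f$ is of type (G), (B) or (P), then $\mle\sim\ell_f(n^{1+1/d})$.
\item[(iii)] For $d=1$ and arbitrary points,
\[
\liminf_{n\to\infty}\frac{\cle}{\ell_f(n^{3})}\ge1 .
\]
\item[(iv)] Neither the constant $1$ nor the exponent $3$ in (iii) can be increased. If $f$ is of type (G) and $h_n=O(1/n)$, then $\cle\to\sqrt2\lambda_1$. For each $p>3$ there is $f$ of type (B) such that $\limsup_{n\to\infty}\cle/\ell_f(n^p)<1$ for equispaced points.
\item[(v)] Let $d\ge2$. If $h_n\to0$, then $\liminf_{n\to\infty}\cle/\ell_f(h_n^{-1/2})\ge1$. However, there are sets $X_n$ and a function of type (B) for which $\cle\to\delta$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) imply all three results of~\cite{PK}. Like those results, they hold uniformly over classes of functions; see Theorems~\ref{thm:ml-lower} and~\ref{thm:cv-line}. For $d=1$, part (i) can also be extracted from the proofs in~\cite{PK} by tracking constants, so its new content is the case $d\ge2$. Parts (ii) and (iv) prove the convergence seen in the experiments of~\cite{PK}, for all the functions and points used there.

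On the line, for every function of bandwidth $R$ and all points, the theorem gives
\[
\mle\sim\frac{\sqrt{4\log n}}{R}\qquad\text{and}\qquad \cle\ge(1-o(1))\frac{\sqrt{6\log n}}{R}.
\]
The gap arises because all standardised leave-one-out residuals are close, up to sign, to one Taylor coefficient that oscillates rapidly in $\ell$. Near its zeros the CV criterion accepts lengthscales that the likelihood rejects.

\section{Setting and preliminaries}

This section fixes notation and proves the estimates used later. We write $\tau=1+1/d$. Positive constants $c$ and $C$ may change from line to line. They may depend on $d$, $\delta$, the function or function class, the assumptions on the points, and parameters fixed within a proof. They never depend on $n$ or $\ell$.

\subsection{Gaussian processes}

Let $K_\ell(X_n)$ be the Gram matrix and $f(X_n)$ the data vector. For a zero-mean GP with covariance $K_\ell$, let $\mu_i(\ell)$ and $V_i(\ell)$ be the conditional mean and variance at $x_i$ given the data at $X_n^i=X_n\setminus\{x_i\}$. Put
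\[
Q(\ell)=f(X_n)^\intercal K_\ell(X_n)^{-1}f(X_n),\qquad r_i(\ell)=\frac{f(x_i)-\mu_i(\ell)}{\sqrt{V_i(\ell)}} .
\]
As in~\cite{PK}, the estimators $\mle$ and $\cle$ are any minimisers over $[\delta,\infty)$ of
\[
\ml(\ell)=Q(\ell)+\log\det K_\ell(X_n)\qquad\text{and}\qquad \cl(\ell)=\sum_{i=1}^n\big[r_i(\ell)^2+\log V_i(\ell)\big],
\]
and are infinite if there is no minimiser. We use the standard identities
\begin{equation}\label{eq:loo}
V_i(\ell)=\frac{1}{[K_\ell(X_n)^{-1}]_{ii}}=\frac{\det K_\ell(X_n)}{\det K_\ell(X_n^i)},\qquad r_i(\ell)^2=V_i(\ell)\,[K_\ell(X_n)^{-1}f(X_n)]_i^2 .
\end{equation}
The conditional mean given all the data is the interpolant of minimal RKHS norm, and its squared norm is $Q(\ell)$.

\subsection{Reproducing kernel Hilbert spaces}

With the unitary Fourier transform, the norm of $\Hs_\ell$ is given by $\|f\|_\ell^2=\ell^{-d}I_f(\ell)$ \cite[Theorem~10.12]{Wendland}. By a \emph{class} we mean a bounded subset $\B$ of some $\Hs_\ell$ that contains a non-zero function. Put $I_\B=\sup_{f\in\B}I_f$ and define $\ell_\B(T)$ from $I_\B$ as in~\eqref{eq:ellf}. H\"older's inequality gives $I_f(\theta\ell)\le I_f(0)^{1-\theta^2}I_f(\ell)^{\theta^2}$ for $0<\theta<1$. Also $I_\B(\ell)\ge ce^{c\ell^2}$. Hence
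\begin{equation}\label{eq:holder}
I_\B\big(\theta\ell_\B(T)\big)\le CT^{\theta^2}\qquad\text{and}\qquad\ell_\B(T)=O(\sqrt{\log T}).
\end{equation}

For type (G), $I_f(\ell)$ is finite exactly when $\ell<\sqrt2\lambda_1$. For type (B), $\log I_f(\ell)\sim\ell^2R^2/2$. For type (P), Laplace's method gives
\begin{equation}\label{eq:Psi}
\log I_f(\ell)\sim\Psi(\ell):=\max_{r>0}\Big(\frac{\ell^2r^2}{2}-2ar^\gamma\Big)=\frac{\gamma-2}{2\gamma}(2a\gamma)^{-\frac{2}{\gamma-2}}\,\ell^{\frac{2\gamma}{\gamma-2}} .
\end{equation}
These facts yield the asymptotics of $\ell_f$ stated in the introduction.

We also use the power series description of $\Hs_\ell$~\cite{SHS}. Let $\mathcal F$ be the real Fock space, with orthonormal basis $e_k(z)=z^k/\sqrt{k!}$, $k\in\mathbb N_0^d$, and kernel functions $\kappa_y(z)=e^{y\cdot z}$. Inner products and norms without subscripts are those of $\mathcal F$. For an entire function $f$ write
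\begin{equation}\label{eq:fock}
F_\ell(z)=e^{z\cdot z/2}f(\ell z)=\sum_k a_k^f(\ell)\,e_k(z).
\end{equation}
The map $f\mapsto F_\ell$ is an isometry of $\Hs_\ell$ onto $\mathcal F$. Since $|F_\ell(z)|\le\|F_\ell\|e^{|z|^2/2}$,
\begin{equation}\label{eq:pointwise}
|f(\zeta)|\le\|f\|_\ell\,e^{|\im\zeta|^2/\ell^2},\qquad\zeta\in\C^d .
\end{equation}

Put $y_i=x_i/\ell$. Let $\mathcal S$ be the span of $\kappa_{y_1},\dots,\kappa_{y_n}$ and $P$ the orthogonal projection onto it. For $v\in\mathcal S$ the series $\langle F_\ell,v\rangle=\sum_ka_k^f\langle e_k,v\rangle$ converges absolutely even if $F_\ell\notin\mathcal F$. It satisfies $\langle F_\ell,\kappa_{y_i}\rangle=F_\ell(y_i)$ and $\langle F_\ell,v\rangle^2\le Q(\ell)\|v\|^2$. If $0\ne u\in\mathcal S$ vanishes at every $y_j$ with $j\ne i$, then $u$ is a multiple of the $i$th Lagrange function, and \eqref{eq:loo} becomes
\begin{equation}\label{eq:residual}
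r_i(\ell)^2=\frac{\langle F_\ell,u\rangle^2}{\|u\|^2},\qquad V_i(\ell)=e^{-|y_i|^2}\frac{u(y_i)^2}{\|u\|^2}.
\end{equation}
In particular, $r_i(\ell)^2\le Q(\ell)\le\|f\|_\ell^2$.

\subsection{Bounds in any dimension}

For $d=1$, Floater~\cite[Corollary~1]{Floater} (see also~\cite{PK}) proved that
\begin{equation}\label{eq:floater}
e^{-\sum_i(x_i-\bar x)^2/\ell^2}\le\frac{\ell^{n(n-1)}\prod_{j<n}j!}{\prod_{i<j}(x_i-x_j)^2}\,\det K_\ell(X_n)\le1,
\end{equation}
where $\bar x$ is the mean of the points. In higher dimensions we bound the logarithmic derivative of the determinant instead. The expansion we use is familiar from the theory of flat limits~\cite{BU}.

\begin{lemma}\label{lem:det}
For all large $n$, arbitrary points and $\delta\le\beta\le\alpha$,
\[
\log\frac{\det K_\beta(X_n)}{\det K_\alpha(X_n)}\ge c\,n^{\tau}\log\frac\alpha\beta .
\]
For regular points the left-hand side is also at most $Cn^\tau\log(\alpha/\beta)$.
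\end{lemma}

\begin{proof}
Let $t=\ell^{-2}$, $\Delta(t)=\det(e^{tx_i\cdot x_j})_{i,j}$ and $s(t)=t\Delta'(t)/\Delta(t)$. Then $\det K_\ell(X_n)=\Delta(t)e^{-t\sum_i|x_i|^2}$, so
\begin{equation}\label{eq:slope}
-\frac{d\log\det K_\ell(X_n)}{d\log\ell}=2s(t)-2t\sum_i|x_i|^2 .
\end{equation}
The last term is $O(n)$ for $\ell\ge\delta$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
\Delta(t)=\sum_{A}\Big(\prod_{k\in A}\frac{t^{|k|}}{k!}\Big)D_A^2,\qquad D_A=\det(x_i^k)_{i\le n,\,k\in A},
\end{equation}
where $A$ runs over the $n$-element subsets of $\mathbb N_0^d$ and $|k|$ is the total degree. The coefficients of this power series are non-negative. Thus $s$ is non-decreasing and $s\ge\min_A\sum_{k\in A}|k|$. At most $(m+1)^d$ multi-indices have $|k|\le m$, so this minimum is at least $cn^\tau$. This proves the lower bound.

For the upper bound we need $s(\delta^{-2})\le Cn^\tau$. Monotonicity gives $s(t)\le\log\Delta(et)-\log\Delta(t)$, and for $d=1$ the claim follows from~\eqref{eq:floater}. Let $d\ge2$. Hadamard's inequality gives $\log\Delta(et)\le etnd$. It therefore suffices to find $t_n\asymp n^{1/d}$ with $\log\Delta(t_n)\ge-Cn^\tau$.

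If the points are at mutual distance at least $q$, the smallest eigenvalue of $K_\ell(X_n)$ is at least $c(\ell/q)^d\exp(-C\ell^2/q^2)$ \cite[Corollary~12.4]{Wendland}. For quasi-uniform points we can thus take $t_n=1/q$.

For random points let $m=\lceil n^{1/d}\rceil$ and fix an $n$-element set $A\subset\{0,\dots,m-1\}^d$. Then $\Delta(m)\ge D_A^2$ by~\eqref{eq:cb}. Here $D_A$ is a non-zero polynomial in $nd$ variables, with integer coefficients and degree at most $m$ in each variable. If $U$ is uniform on $[-1,1]$, then $\mathbb E|U-\zeta|^{-1/2}\le2$ for all $\zeta\in\C$. By factorisation and H\"older's inequality, a univariate polynomial $p$ of degree at most $m$ with leading coefficient $b$ satisfies $\mathbb E|p(U)|^{-1/(2m)}\le2|b|^{-1/(2m)}$. Applying this to one variable at a time, and using the upper bound on the density, we get $\mathbb E|D_A|^{-1/(2m)}\le C^n$. Markov's inequality and the Borel--Cantelli lemma give $\log|D_A|\ge-Cmn$ for all large $n$, almost surely. Take $t_n=m$.
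\end{proof}

The next lemma is a standard norming set argument; compare~\cite[Chapter~3]{Wendland}.

\begin{lemma}\label{lem:norming}
Let a finite set $Z\subset\Omega$ have fill distance at most $h$, and let $m\ge1$ satisfy $2\sqrt d\,m^2h\le1$. If $p$ is a polynomial of degree at most $m$, the moduli of its coefficients sum to at most $C^m\max_Z|p|$.
\end{lemma}

\begin{proof}
Markov's polynomial inequality gives $|\nabla p|\le\sqrt d\,m^2\max_\Omega|p|$ on $\Omega$, so $\max_\Omega|p|\le2\max_Z|p|$. The tensor Chebyshev expansion of $p$ has at most $(m+1)^d$ coefficients, each bounded by $2^d\max_\Omega|p|$. The moduli of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$.
\end{proof}

Upper bounds on the ML estimator require lower bounds on the data-fit term.

\begin{lemma}\label{lem:Q}
Let the points be regular and $0\ne f\in\Hs_\delta$. There is $c_0>0$ such that, for all large $n$, all $\ell\ge\delta$ and all $\zeta\in\C^d$ with $|\zeta|\le n^{c_0}$,
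\[
Q(\ell)\ge c\ell^2\qquad\text{and}\qquad Q(\ell)\ge\tfrac14|f(\zeta)|^2e^{-2|\im\zeta|^2/\ell^2}.
\]
\end{lemma}

\begin{proof}
Let $g$ be an entire function that vanishes on $X_n$ and satisfies $|g(\zeta)|\le e^{b|\zeta|^2}$ for a fixed $b$. We claim that
\begin{equation}\label{eq:small}
|g(\zeta)|\le\big(C(1+|\zeta|)/\sqrt m\,\big)^m\qquad\text{for }|\zeta|\le\sqrt m/2,
\end{equation}
with an integer $m\ge n^c$ that does not depend on $g$. For $d=1$ take $m=n$ and apply the maximum principle to $g(\zeta)/\prod_i(\zeta-x_i)$ on $|\zeta|\le\sqrt n$.

For $d\ge2$ we have $h_n\le n^{-1/(2d)}$ for large $n$. For random points this follows from a union bound over a partition of $\Omega$ into small cubes and the Borel--Cantelli lemma. Take the largest $m$ allowed by Lemma~\ref{lem:norming}, and let $g_m$ be the Taylor polynomial of $g$ of degree $m$. By Cauchy's estimate the homogeneous part of $g$ of degree $j$ is at most $e^{bm}(|\zeta|/\sqrt m)^j$. So $|g-g_m|\le e^{bm}(|\zeta|/\sqrt m)^m$ for $|\zeta|\le\sqrt m/2$. In particular $|g_m|\le(C/\sqrt m)^m$ on $X_n$, and Lemma~\ref{lem:norming} yields~\eqref{eq:small}.

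Now let $\mu$ be the conditional mean, so that $\|\mu\|_\ell^2=Q=Q(\ell)$. Inequality~\eqref{eq:pointwise} and Cauchy's estimate on discs of radius $\ell$ give
\begin{equation}\label{eq:grad}
|\nabla\mu(\zeta)|\le C\ell^{-1}Q^{1/2}e^{C|\zeta|^2}.
\end{equation}
Since $\mu(x_1)=f(x_1)$, we obtain $|f(\zeta)-\mu(\zeta)|\le C(1+Q^{1/2}/\ell)e^{C|\zeta|^2}$. By~\eqref{eq:small} there are $c_0>0$ and $\varepsilon_n\to0$, independent of $\ell$, such that
\begin{equation}\label{eq:close}
|f(\zeta)-\mu(\zeta)|\le\varepsilon_n(1+Q^{1/2}/\ell)\qquad\text{for }|\zeta|\le n^{c_0}.
\end{equation}
Fix two points at which $f$ takes different values. Applying \eqref{eq:grad} and \eqref{eq:close} to the difference of these values gives $Q^{1/2}/\ell\ge c$ for large $n$. The right-hand side of~\eqref{eq:close} is then at most $Q^{1/2}$ for large $n$. The second claim follows from~\eqref{eq:pointwise} applied to $\mu$.
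\end{proof}

\subsection{Bounds on the line}\label{sec:line}

Let $d=1$, $n\ge16$ and $N=n-1$. Translating the points and $f$ together changes neither the estimators nor $I_f$. We may therefore assume that
\begin{equation}\label{eq:centred}
\sum_ix_i=0,\qquad|x_i|\le2,\qquad\sum_ix_i^2\le n .
\end{equation}
Define
\[
w(z)=\prod_i(z-y_i),\qquad w_i(z)=\frac{w(z)}{z-y_i},\qquad u_i=\frac{Pw_i}{\sqrt{N!}} .
\]
Since $P$ preserves values at the $y_j$, we may use $u=u_i$ in~\eqref{eq:residual}. Write
\[
W(\zeta)=\prod_i(1-y_i\zeta)=\sum_m\sigma_m\zeta^m,\qquad \frac1{W(\zeta)}=\sum_m\tilde\sigma_m\zeta^m .
\]
Because $\binom{N+m}{m}\le(1+\eta)^N(1+1/\eta)^m$ for every $\eta>0$,
\begin{equation}\label{eq:crude}
|\tilde\sigma_m|\le\binom{N+m}{m}\Big(\frac2\ell\Big)^m\le(1+\eta)^N\Big(\frac{2+2/\eta}{\ell}\Big)^m .
\end{equation}
For $0\le j\le N$, the divided difference $[y_1,\dots,y_n](z^jF)$ equals $\langle F,\psi_j\rangle$, where
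\begin{equation}\label{eq:psi}
\psi_j=\sum_i\frac{y_i^j}{w'(y_i)}\kappa_{y_i}=\sum_{m\ge0}\tilde\sigma_m\frac{z^{N-j+m}}{(N-j+m)!}\in\mathcal S .
\end{equation}

The first lemma removes the factor four. Like the bounds in~\cite{KS}, it uses the nodal polynomial for one inequality and polynomial interpolation for the other. The gain comes from estimating the coefficients of $w_i$ directly.

\begin{lemma}\label{lem:variance}
For $\ell\ge\delta$ we have $\big|\log\|u_i\|\big|\le C\sqrt n$. Consequently, for $\alpha,\beta\ge\delta$,
\[
\sum_{i=1}^n\log\frac{V_i(\beta)}{V_i(\alpha)}=2nN\log\frac\alpha\beta+O(n^{3/2}).
\]
\end{lemma}

\begin{proof}
Let $t=4/\ell^2$. Then
\begin{equation}\label{eq:wnorm}
\|w_i\|^2\le\sum_m\binom Nm^2t^m(N-m)!\le N!\sum_m\frac{(Nt)^m}{m!^2}\le N!\,e^{2\sqrt{Nt}},
\end{equation}
which bounds $\|u_i\|$ from above. For the lower bound use $\langle Pw_i,\psi_0\rangle=1$. By \eqref{eq:crude} with $\eta=N^{-1/2}$,
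\[
N!\,\|\psi_0\|^2\le\sum_m\binom{N+m}{m}\frac{t^m}{m!}\le e^{\sqrt N+t(1+\sqrt N)} .
\]
The second claim follows from~\eqref{eq:residual} and $w_i(y_i)=\ell^{-N}\prod_{j\ne i}(x_i-x_j)$.
\end{proof}

Next we show that $u_i$ is close to $e_N$ when $\ell$ is large. Polynomial division gives
\begin{equation}\label{eq:expand}
u_i=\sum_{j=0}^Ny_i^j\phi_j,\qquad\phi_j=Pv_j,\qquad v_j=\frac1{\sqrt{N!}}\sum_{m=0}^{N-j}\sigma_mz^{N-j-m}.
\end{equation}
For $\rho\ge1$ let $\|v\|_{\rho,M}=\sum_k\rho^{|k-M|}|\langle v,e_k\rangle|$.

\begin{lemma}\label{lem:local}
There are absolute constants $\varepsilon_0,C>0$ such that, whenever $1\le\rho\le\varepsilon_0\ell$,
\[
\|\phi_0-e_N\|_{\rho,N}+\|\sqrt N\phi_1-e_{N-1}\|_{\rho,N-1}\le\frac{C\rho}\ell,\qquad\|\phi_j\|_{\rho,N-j}\le C\Big(\frac2{\sqrt n}\Big)^j .
\]
Moreover, $\|u_i-e_N\|_{\rho,N}\le1/2$, and the part of $u_i$ whose parity is opposite to that of $N$ has $\|\cdot\|_{\rho,N}$-norm at most $Cn^{-1/2}$.
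\end{lemma}

\begin{proof}
On the circle $|\zeta|=\ell/\sqrt n$, \eqref{eq:centred} gives $\log W(\zeta)=-\frac12\zeta^2\sum_iy_i^2+O(n^{-1/2})$, and the first term has modulus at most $1/2$. Thus $W$ and $1/W$ are bounded there, and their odd parts are $O(n^{-1/2})$. Let $\chi_m=1$ for even $m$ and $\chi_m=n^{-1/2}$ for odd $m$. By Cauchy's estimate,
\[
|\sigma_m|+|\tilde\sigma_m|\le C\chi_m(\sqrt n/\ell)^m .
\]
We also have $k!/j!\le(e/j)^{j-k}$ for $0\le k<j$. Hence, for every $\ell>0$,
\begin{equation}\label{eq:vj}
|\langle v_j,e_{N-j-m}\rangle|\le C\chi_m(2/\sqrt n)^j(2/\ell)^m .
\end{equation}
The leading terms of $v_0$ and $\sqrt Nv_1$ are $e_N$ and $e_{N-1}$.

We now describe $P$. Every $v\in\mathcal S$ satisfies $w(d/dz)v=0$, so $\sum_m\sigma_mv^{(j-m)}(0)=0$ for $j\ge n$. Let $v_-$ be the part of $v$ of degree less than $n$. Solving this triangular system gives $v=v_-+\mathsf Tv_-$ with $\mathsf T=-\mathsf{BA}$. In the basis $(e_k)$ the non-zero entries of the two factors are
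\[
\mathsf A_{jk}=\sigma_{j-k}\sqrt{k!/j!}\quad(k<n\le j),\qquad\mathsf B_{jk}=\tilde\sigma_{j-k}\sqrt{k!/j!}\quad(n\le k\le j).
\]
As $\dim\mathcal S=n$, the space $\mathcal S$ is the graph of $\mathsf T$ over the polynomials of degree less than $n$. On these polynomials $P$ therefore coincides with $\mathsf G=(\mathsf I+\mathsf T)(\mathsf I+\mathsf T^\intercal\mathsf T)^{-1}$.

Consider the matrix norm $\|\mathsf M\|_\rho=\sum_{m\in\mathbb Z}\rho^{|m|}\sup_{j-k=m}|\mathsf M_{jk}|$. It is submultiplicative and invariant under transposition, and $\|\mathsf Mv\|_{\rho,M}\le\|\mathsf M\|_\rho\|v\|_{\rho,M}$. The entries on the $m$th diagonals of $\mathsf A$ and $\mathsf B$ are at most $C\chi_m(2/\ell)^m$, and the main diagonal of $\mathsf A$ vanishes. So $\|\mathsf T\|_\rho\le C\rho/\ell$, and the odd diagonals of $\mathsf T$ have total norm at most $Cn^{-1/2}$.

If $\varepsilon_0$ is small, the Neumann series gives $\|\mathsf G-\mathsf I\|_\rho\le C\rho/\ell$ and shows that $\mathsf G$ is a Lipschitz function of $\mathsf T$. If the odd diagonals of $\mathsf T$ are replaced by zeros, those of $\mathsf G$ vanish. Hence the odd diagonals of $\mathsf G$ have total norm at most $Cn^{-1/2}$.

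Applying $\mathsf G$ to the $v_j$ and using \eqref{eq:vj} gives the displayed bounds, as well as the parity claim with $\phi_0$ in place of $u_i$. Finally, \eqref{eq:expand} gives $\|u_i-\phi_0\|_{\rho,N}\le C\rho/(\ell\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:coeff}
The coefficients $a_k^f=a_k^f(\ell)$ in~\eqref{eq:fock} satisfy
\begin{gather}
\ell a_k^{f'}=\sqrt{k+1}\,a_{k+1}^f-\sqrt k\,a_{k-1}^f,\qquad\partial_\ell a_k^f=\sqrt k\,a_{k-1}^{f'},\label{eq:ladder}\\
ka_k^f=\ell\,\partial_\ell a_k^f+\partial_\ell^2a_k^g\qquad\text{if }g''=f,\label{eq:ode}\\
\int_0^La_k^f(\ell)^2\,d\ell\le\frac{I_f(L)}{k+1}.\label{eq:average}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:fock} in $z$ and in $\ell$ gives~\eqref{eq:ladder}. It follows that $\ell\,\partial_\ell a_k^f=ka_k^f-\sqrt{k(k-1)}\,a_{k-2}^f$ and $\partial_\ell^2a_k^g=\sqrt{k(k-1)}\,a_{k-2}^f$, which is~\eqref{eq:ode}. Dropping the superscript and using $2\sqrt{j(j-1)}\,a_ja_{j-2}\le ja_j^2+(j-1)a_{j-2}^2$, we get
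\[
\partial_\ell\Big(\ell\sum_{j\le k}a_j^2\Big)=\sum_{j\le k}(2j+1)a_j^2-2\sum_{2\le j\le k}\sqrt{j(j-1)}\,a_ja_{j-2}\ge(k+1)a_k^2 .
\]
Integrating and using $L\sum_ja_j(L)^2=I_f(L)$ gives~\eqref{eq:average}.
\end{proof}

We can now bound the CV data-fit term from both sides. We write $a_k=a_k^f(\ell)$ and decrease the absolute constant $\varepsilon_0$ if necessary.

\begin{lemma}\label{lem:cvfit}
\begin{enumerate}
\item[(a)] If $\ell\ge4/\varepsilon_0$, then
\[
\sum_ir_i(\ell)^2\le C\big(na_N^2+\ell^2E(\ell)\big),\qquad E(\ell)=\sum_k2^{-|k-N|}\big[a_k^f(\ell)^2+a_k^{f'}(\ell)^2\big].
\]
\item[(b)] Let $\mathcal E=(a_N^2+a_{N-1}^2)^{1/2}$. Suppose that $\sum_ix_i^2\ge n/3$ and that, for some $\rho\in[1,\varepsilon_0\ell]$,
\begin{equation}\label{eq:dom}
|a_k|\le\rho^{\operatorname{dist}(k,\{N-1,N\})}\mathcal E\qquad\text{for all }k.
\end{equation}
Then $\sum_ir_i(\ell)^2\ge c\,\mathcal E^2/\ell^2$ if $n$ is large.
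\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $1/2\le\|u_i\|\le3/2$, so $r_i^2\asymp\langle F_\ell,u_i\rangle^2$.

(a) Lemma~\ref{lem:local} with $\rho=4$ gives
\[
|\langle F_\ell,u_i\rangle|\le C\sum_{k-N\text{ even}}4^{-|k-N|}|a_k|+\frac{C}{\sqrt n}\sum_k4^{-|k-N|}|a_k| .
\]
By~\eqref{eq:ladder}, $|a_{j+1}-a_{j-1}|\le(\ell|a_j^{f'}|+|a_{j-1}|)/\sqrt{j+1}$. Note also that
\begin{equation}\label{eq:elementary}
\frac1{j+1}\le\frac{1+|j-N|}{n}\qquad\text{for all }j\ge0 .
\end{equation}
In the first sum, write each $a_k$ as $a_N$ plus a telescoping sum of such differences. The Cauchy--Schwarz inequality then gives $|\langle F_\ell,u_i\rangle|\le C|a_N|+C\ell(E/n)^{1/2}$.

(b) Assumption \eqref{eq:dom} gives $|\langle F_\ell,v\rangle|\le\mathcal E\|v\|_{\rho,M}$ for $M\in\{N-1,N\}$. Let $p_j=\langle F_\ell,\phi_j\rangle$. By Lemma~\ref{lem:local},
\[
|p_0-a_N|+|\sqrt Np_1-a_{N-1}|\le C\varepsilon_0\mathcal E,\qquad|p_j|\le C\rho^{j-1}(2/\sqrt n)^j\mathcal E\quad(j\ge2).
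\]
Hence $\langle F_\ell,u_i\rangle=p_0+p_1y_i+O(\mathcal E/(\ell n))$. Because the points are centred,
\[
\sum_i(p_0+p_1y_i)^2=np_0^2+p_1^2\sum_iy_i^2\ge c\ell^{-2}(p_0^2+Np_1^2)\ge c\,\mathcal E^2/\ell^2 .
\]
The squares of the error terms sum to $O(\mathcal E^2/(\ell^2n))$.
\end{proof}

\section{Main results}

This section proves parts (i)--(iii) of Theorem~\ref{thm:main} and the first half of part (v). For lower bounds we use the comparison method of~\cite{Karvonen,PK}. The data-fit terms are non-negative, so $\beta$ cannot be a minimiser if the logarithmic term at $\beta$ exceeds that at some $\alpha$ by more than the data-fit term at $\alpha$. For upper bounds we show that the criterion exceeds its value at $\delta$ for all $\ell\ge U_n$. By continuity a minimiser then exists, and every minimiser is below $U_n$.

\subsection{Maximum likelihood}

\begin{theorem}\label{thm:ml-lower}
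For every $d\ge1$, every class $\B$ and arbitrary points,
\[
\liminf_{n\to\infty}\inf_{f\in\B}\frac{\mle}{\ell_\B(n^{1+1/d})}\ge1 .
\]
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$ and let $\alpha=\theta\ell_\B(n^\tau)$. We show that $\mle\ge\theta\alpha$ for all $f\in\B$ when $n$ is large. This is trivial if $\theta\alpha\le\delta$. Otherwise \eqref{eq:holder} gives $Q(\alpha)\le Cn^{\tau\theta^2}$. By Lemma~\ref{lem:det}, for $\delta\le\beta\le\theta\alpha$ and large $n$,
\[
\ml(\beta)-\ml(\alpha)\ge cn^\tau\log(1/\theta)-Cn^{\tau\theta^2}>0 .
\]
Let $\theta\to1$.
\end{proof}

\begin{theorem}\label{thm:ml-upper}
If the points are regular and $f$ is of type (G), (B) or (P), then $\mle\sim\ell_f(n^{1+1/d})$.
\end{theorem}

\begin{proof}
Only the upper bound remains. Fix $\eta>0$ and put $U_n=(1+\eta)\ell_f(n^\tau)$. It suffices to find $\varepsilon>0$ and points $\zeta_n$ with $|\zeta_n|\le n^{c_0}$ such that, for large $n$,
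\begin{equation}\label{eq:goal}
|f(\zeta_n)|^2e^{-2|\im\zeta_n|^2/U_n^2}\ge n^{\tau+\varepsilon}.
\end{equation}
Indeed, Lemmas~\ref{lem:det} and~\ref{lem:Q} then show that, for large $n$ and all $\ell\ge U_n$,
\[
\ml(\ell)-\ml(\delta)\ge\max\{c\ell^2,n^{\tau+\varepsilon}/4\}-\|f\|_\delta^2-Cn^\tau\log(\ell/\delta)>0 .
\]

\emph{Type (G).} For large $y\in\R^d$ the first Gaussian dominates, and $|f(\ii y)|^2\ge ce^{|y|^2/\lambda_1^2}$. Since $U_n\to(1+\eta)\sqrt2\lambda_1$, we can take $\zeta_n=\ii y$ with $|y|=n^{c_0}$.

\emph{Type (B).} Choose $\omega_0\in\supp\hat f$ with $|\omega_0|=R$. Given $\varepsilon'>0$, choose a smooth $\varphi$ supported in $|\omega-\omega_0|\le\varepsilon'R$ with $\int\hat f\varphi\ne0$. Let $y=U_n^2\omega_0/2$, so that $|y|\asymp\log n$. The function $x\mapsto f(x-\ii y)$ has Fourier transform $\hat f(\omega)e^{\omega\cdot y}$. Therefore
\[
\int\hat f\varphi=\int f(x-\ii y)\varphi_y(x)\,dx,
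\]
where $\varphi_y$ is the Fourier transform of $\varphi(\omega)e^{-\omega\cdot y}$. For every $j$,
\[
|\varphi_y(x)|\le C_j\frac{(1+|y|)^j}{(1+|x|)^j}e^{-(1-\varepsilon')R|y|},\qquad|f(x-\ii y)|\le Ce^{R|y|}.
\]
Taking $j$ large shows that the integral over $|x|\ge n^{c_0}/2$ tends to zero. Taking $j=d+1$ on the rest, we find for large $n$ a point $\zeta_n=x-\ii y$ with $|\zeta_n|\le n^{c_0}$ and $|f(\zeta_n)|\ge e^{(1-2\varepsilon')R|y|}$. The logarithm of the left-hand side of~\eqref{eq:goal} is then at least
\[
(1-4\varepsilon')R^2U_n^2/2\sim(1-4\varepsilon')(1+\eta)^2\tau\log n .
\]
This suffices if $\varepsilon'$ is small.

\emph{Type (P).} Let $\omega_0$ be a vector whose length attains the maximum $\Psi(U_n)$ in~\eqref{eq:Psi}. Put $y=U_n^2\omega_0/2$ and $\zeta_n=-\ii y$, whose modulus is polylogarithmic in $n$. In $f(-\ii y)=(2\pi)^{-d/2}\int\hat f(\omega)e^{\omega\cdot y}\,d\omega$ the integrand is non-negative, so we may restrict it to $|\omega-\omega_0|\le1$. As $|\omega_0|\to\infty$, the logarithm of the left-hand side of~\eqref{eq:goal} is at least
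\[
(1-o(1))\Psi(U_n)\sim(1+\eta)^{2\gamma/(\gamma-2)}\tau\log n .\qedhere
\]
\end{proof}

\subsection{Cross-validation on the line}

Lemma~\ref{lem:variance} and the bound $\sum_ir_i^2\le n\|f\|_\ell^2$ would give the next theorem with $\ell_\B(n)$ in place of $\ell_\B(n^3)$. We gain one factor $n$ by averaging over $\ell$ and another by choosing a lengthscale at which $a_N$ is small.

\begin{theorem}\label{thm:cv-line}
Let $d=1$. For every class $\B$ and arbitrary points,
\[
\liminf_{n\to\infty}\inf_{f\in\B}\frac{\cle}{\ell_\B(n^3)}\ge1 .
\]
\end{theorem}

\begin{proof}
Adding all translates to $\B$ leaves $I_\B$ unchanged, so we may assume~\eqref{eq:centred}. Let $L_n=\ell_\B(n^3)$. Fix $\theta\in(0,1)$ such that $\varepsilon:=1-\theta^2<1/2$. We shall find, for each $f\in\B$, a lengthscale $\alpha\ge\theta^3L_n$ with
\begin{equation}\label{eq:cvgoal}
\sum_ir_i(\alpha)^2=o(n^2)\qquad\text{uniformly in }f .
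\end{equation}
By Lemma~\ref{lem:variance} this excludes all minimisers in $[\delta,\theta\alpha]$ for large $n$. The theorem then follows on letting $\theta\to1$.

If the non-decreasing sequence $L_n$ has a finite limit $L_\infty$, take $\alpha=\theta L_\infty$. Then $\sum_ir_i(\alpha)^2\le nI_\B(\alpha)/\alpha=O(n)$.

Assume now that $L_n\to\infty$ and put $L=\theta^2L_n$. By~\eqref{eq:holder}, $L=O(\sqrt{\log n})$ and $I_f(\theta L_n)\le Cn^{3-3\varepsilon}$. Passing from $\theta L_n$ to $L$ absorbs any fixed power of $\omega$ in~\eqref{eq:ellf}, so
\[
I_f(L)+I_{f'}(L)+I_{f''}(L)\le Cn^{3-3\varepsilon}.
\]

\emph{Step 1: an interval on which $E$ is small.} Equations \eqref{eq:ladder}, \eqref{eq:average} and \eqref{eq:elementary}, with the Cauchy--Schwarz inequality applied term by term, give
\[
\int_0^LE\le Cn^{2-3\varepsilon},\qquad\int_0^L|E'|\le Cn^{5/2-3\varepsilon}.
\]
Divide $[\theta L,L]$ into $\lceil n^{1/2-\varepsilon}\rceil$ equal intervals $J$. On each of them $\sup_JE\le|J|^{-1}\int_JE+\int_J|E'|$. These suprema thus sum to at most $Cn^{5/2-3\varepsilon}$. We fix an interval $J$ with
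\[
\sup_JE\le Cn^{2-2\varepsilon}.
\]

\emph{Step 2: a point of $J$ at which $a_N$ is bounded.} Write $f=f_0+g_0$, where $\hat f_0$ is the restriction of $\hat f$ to $|\omega|\le1/L$. Define $g_j$ by $\hat g_j=(-\omega^2)^{-j}\hat g_0$, so that $g_{j+1}''=g_j$. For $\ell\in J$,
\[
|a_N^{f_0}(\ell)|\le\|f_0\|_\ell\le C,\qquad|a_N^{g_j}(\ell)|\le\|g_j\|_\ell\le CL^{2j}n^{3/2}.
\]
Let $\varphi\ge0$ be a smooth function supported inside $J$, with integral one and $\|\varphi^{(m)}\|_{L^1}\le C_m|J|^{-m}$ for every $m$. By~\eqref{eq:ode} and integration by parts,
\[
\int a_N^{g_j}\varphi=\frac1N\int\Big(a_N^{g_{j+1}}\varphi''-a_N^{g_j}(\ell\varphi)'\Big).
\]
The functions $\varphi''$ and $(\ell\varphi)'$ satisfy the same derivative bounds as $\varphi$, with extra factors of order $|J|^{-2}$ and $L/|J|$. After $M$ iterations we obtain
\[
\Big|\int a_N^{g_0}\varphi\Big|\le C_Mn^{3/2}\Big(\frac{L^2}{N|J|^2}\Big)^M\le C_M'n^{3/2-2\varepsilon M}.
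\]
Fix $M\ge1/\varepsilon$. Then $|\int a_N^f\varphi|\le C$. Since $a_N^f$ is real and continuous, there is $\alpha\in J$ with $|a_N^f(\alpha)|\le C$.

For this $\alpha$, Lemma~\ref{lem:cvfit}(a) gives $\sum_ir_i(\alpha)^2\le C(n+L^2n^{2-2\varepsilon})$, which proves~\eqref{eq:cvgoal}.
\end{proof}

\subsection{Cross-validation in higher dimensions}

\begin{theorem}\label{thm:cv-d}
Let $d\ge2$ and $h_n\to0$. For every class $\B$,
\[
\liminf_{n\to\infty}\inf_{f\in\B}\frac{\cle}{\ell_\B(h_n^{-1/2})}\ge1 .
\]
\end{theorem}

\begin{proof}
Let $\mathsf N$ be the operator with $\mathsf Ne_k=|k|e_k$. For $t=\ell^{-2}$ we have $t\partial_te^{tx_i\cdot x_j}=\langle\mathsf N\kappa_{y_i},\kappa_{y_j}\rangle$. By Jacobi's formula, the function $s(t)$ in~\eqref{eq:slope} is the sum of $\langle\mathsf Nv,v\rangle$ over an orthonormal basis of $\mathcal S$. Subtracting the same formula for $X_n^i$ and using~\eqref{eq:loo}, we get
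\begin{equation}\label{eq:vslope}
-\frac{d\log V_i(\ell)}{d\log\ell}=2\langle\mathsf Nu,u\rangle-2|y_i|^2,
\end{equation}
where $u\in\mathcal S$ is a unit vector that vanishes at $y_j$ for $j\ne i$.

For large $n$ the fill distance of $X_n^i$ is at most $4h_n$. Indeed, given $x\in\Omega$, choose $x'\in\Omega$ at distance $3h_n$ from $x$. The observation points nearest to $x$ and to $x'$ are distinct, and both lie within $4h_n$ of $x$. So Lemma~\ref{lem:norming} applies to $X_n^i$ with some $m\asymp h_n^{-1/2}$.

Let $p(x)=\sum_{|k|\le m}\langle u,e_k\rangle e_k(x/\ell)$. For $x\in X_n^i$ we have $u(x/\ell)=0$, so the Cauchy--Schwarz inequality gives
\[
p(x)^2\le\sum_{j>m}\frac{(d/\ell^2)^j}{j!}\le\frac{C^m}{\ell^{2m}m!}.
\]
Lemma~\ref{lem:norming} yields $\langle u,e_k\rangle^2\le C^m\ell^{2(|k|-m)}k!/m!\le C^m|k|!/m!$ for $|k|\le m$ and $\ell\ge\delta$. Hence $\sum_{|k|\le m/2}\langle u,e_k\rangle^2\to0$ uniformly in $i$ and $\ell$. For large $n$ the right-hand side of~\eqref{eq:vslope} is therefore at least $ch_n^{-1/2}$.

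Fix $\theta\in(0,1)$ and let $\alpha=\theta\ell_\B(h_n^{-1/2})$. For $\delta\le\beta\le\theta\alpha$, \eqref{eq:holder} gives
\[
\cl(\beta)-\cl(\alpha)\ge cnh_n^{-1/2}\log(1/\theta)-Cnh_n^{-\theta^2/2},
\]
which is positive for large $n$. Let $\theta\to1$.
\end{proof}

\section{Examples}

Three examples complete the proof of Theorem~\ref{thm:main}. The first two are univariate. In both we use the following consequence of Lemma~\ref{lem:variance}, valid for $f\in\Hs_\delta$ and $\ell\ge\delta$:
\begin{equation}\label{eq:cvupper}
\cl(\ell)-\cl(\delta)\ge\sum_ir_i(\ell)^2-2n^2\log(\ell/\delta)-Cn^{3/2}.
\end{equation}

\subsection{Sums of Gaussians}

The assumption $h_n=O(1/n)$ below holds for the equispaced, Chebyshev and van der Corput points used in~\cite[Section~4]{PK}.

\begin{theorem}\label{thm:mixture}
If $d=1$, $h_n=O(1/n)$ and $f$ is of type (G), then $\cle\to\sqrt2\lambda_1$.
\end{theorem}

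\begin{proof}
Theorem~\ref{thm:cv-line} gives the lower bound. Fix $U>\sqrt2\lambda_1$. All estimates below are uniform in $\ell\ge U$. Put $\Xi=\ell^2/\lambda_1^2-1$, so that $\Xi\ge\Xi_0:=U^2/\lambda_1^2-1>1$ and $\Xi\asymp\ell^2$. By~\eqref{eq:cvupper} it suffices to prove that $r_*:=\max_i|r_i(\ell)|\ge\Xi^{n/4}$ for large $n$. We centre the points as in~\eqref{eq:centred}. The $z_j$ then depend on $n$ but stay bounded.

\emph{Step 1: a divided difference is large.} We have
\[
\Phi(x):=F_\ell(x/\ell)=\sum_jc_j'e^{-\xi_jx^2/2+b_jx},\qquad\xi_j=\lambda_j^{-2}-\ell^{-2},
\]
where the real numbers $b_j$, $c_j'$ and $1/c_1'$ are bounded. Moreover, $\xi_1\in[\lambda_1^{-2}/2,\lambda_1^{-2}]$. For $j\ge2$,
\[
|\xi_j|/\xi_1\le\max\{\lambda_1^2/\lambda_j^2,\,1/\Xi_0\}\le q
\]
for a constant $q<1$. Let $\varrho=\sqrt{n/\xi_1}$ and $S=\sum_ix_i^2\le n$, and consider
\[
[x_1,\dots,x_n]\big((x+\ii\varrho)\Phi\big)=\frac1{2\pi\ii}\oint_{|x|=\varrho}\frac{(x+\ii\varrho)\Phi(x)}{\prod_i(x-x_i)}\,dx .
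\]
On the contour, $\prod_i(x-x_i)^{-1}=x^{-n}\exp(S/(2x^2)+O(n^{-1/2}))$. The terms with $j\ge2$ contribute at most $\varrho^{2-n}e^{qn/2+C\sqrt n}$. With $x=\ii\varrho e^{\ii\vartheta}$, the first term contributes $c_1'(\ii\varrho)^{2-n}e^{n/2}/(2\pi)$ times
\[
\int_{-\pi/2}^{3\pi/2}(1+e^{\ii\vartheta})e^{\ii\vartheta}\exp\Big(\frac n2(e^{2\ii\vartheta}-1-2\ii\vartheta)+\ii b_1\varrho e^{\ii\vartheta}-\frac{S\xi_1}{2n}e^{-2\ii\vartheta}+O(n^{-1/2})\Big)\,d\vartheta .
\]
The integrand is at most $C|1+e^{\ii\vartheta}|\exp(-n\sin^2\vartheta+C\sqrt n|\sin\vartheta|)$ in modulus. So the range $\vartheta\ge\pi/2$ contributes $O(1/n)$. On the rest substitute $\vartheta=v/\sqrt n$. By dominated convergence, which is uniform because $b_1$, $\xi_1$ and $S/n$ range over compact sets, the integral equals
\[
n^{-1/2}e^{\ii b_1\varrho}\Big(2e^{-S\xi_1/(2n)}\int_\R e^{-v^2-b_1v/\sqrt{\xi_1}}\,dv+o(1)\Big).
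\]
The divided difference thus has modulus at least $cn^{-1/2}\varrho^{2-n}e^{n/2}$. Since $\langle F_\ell,\psi_j\rangle=\ell^{N-j}[x_1,\dots,x_n](x^j\Phi)$ and $\xi_1\ell^2=\Xi$, Stirling's formula gives
\begin{equation}\label{eq:Lambda}
\Lambda:=\sqrt{N!}\max_{j\in\{0,1\}}|\langle F_\ell,\psi_j\rangle|\ge e^{-o(n)}\ell^{-2}\Xi^{n/2}.
\end{equation}

\emph{Step 2: the residuals control $\Lambda$.} Let $p(x)=\sum_{k=0}^Np_kx^k$ with $p_k=\ell^{-k}\langle F_\ell,\phi_k\rangle$. By \eqref{eq:expand} and Lemma~\ref{lem:variance}, $|p(x_i)|=|\langle F_\ell,u_i\rangle|\le e^{C\sqrt n}r_*$. Every $\psi\in\mathcal S$ equals $\sqrt{N!}\sum_i\psi(y_i)u_i/w'(y_i)$, as one sees by comparing values at the $y_i$. Hence
\[
\sqrt{N!}\,\langle F_\ell,\psi_j\rangle=\sum_kp_k\,\ell^kN!\,\langle\psi_k,\psi_j\rangle .
\]
Fix $\eta>0$ with $(1+\eta)^2<\Xi_0^{1/8}$. For $j\le1$, \eqref{eq:crude} and \eqref{eq:psi} give
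\[
\ell^kN!\,|\langle\psi_k,\psi_j\rangle|\le\ell^k\sum_{m\ge-\min(j,k)}|\tilde\sigma_{m+k}\tilde\sigma_{m+j}|\frac{N!}{(N+m)!}\le C^{k+1}n\ell(1+\eta)^{2n}.
\]
Therefore
\begin{equation}\label{eq:Lambda2}
\Lambda\le n\ell(1+\eta)^{2n}\sum_kC^{k+1}|p_k| .
\end{equation}

We split this sum at $M=\lceil n/\sqrt{\log n}\rceil$. Since $|\Phi(x)|\le Ce^{C|x|^2}$ on $\C$, Cauchy's formula on $|x|=4+\sqrt k$ gives $|[y_1,\dots,y_{k+1}]F_\ell|\le C^{k+1}\ell^k/\sqrt{k!}$. As in~\eqref{eq:wnorm}, $\|\prod_{i\le k}(z-y_i)\|\le C^k\sqrt{k!}$. The Newton interpolating polynomial of $F_\ell$ thus has norm at most $(C\ell)^n$, and so $Q(\ell)^{1/2}\le(C\ell)^n$. By~\eqref{eq:vj}, $\|\phi_k\|\le\|v_k\|\le C^nn^{-k/2}$. It follows that
\[
|p_k|\le C^n\ell^{n-3}n^{-M/2}\qquad\text{for }k\ge M .
\]

As $h_n=O(1/n)$ and $M=o(n)$, we can select $M$ observation points at mutual distance at least $1/M$. The moduli of the coefficients of all their Lagrange polynomials sum to at most $(6M)^{M-1}/(M-1)!\le C^M$. Applying Lagrange's formula to $\sum_{k<M}p_kx^k$ gives
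\[
\sum_{k<M}|p_k|\le C^M\big(e^{C\sqrt n}r_*+C^n\ell^{n-3}n^{-M/2}\big).
\]
Inserting the last two bounds in~\eqref{eq:Lambda2}, we obtain
\[
\Lambda\le\ell(1+\eta)^{2n}e^{o(n)}r_*+C^n\ell^{n-2}n^{-M/2}.
\]
By~\eqref{eq:Lambda}, $\Lambda\ge c^n\ell^{n-2}$, while $n^{-M/2}\le e^{-n\sqrt{\log n}/2}$. So the last term is $o(\Lambda)$. Hence $r_*\ge e^{-o(n)}\ell^{-3}\Xi^{3n/8}\ge\Xi^{n/4}$ for large $n$.
\end{proof}

\subsection{Bessel functions}

To show that the exponent $3$ is optimal we need a function for which $a_N$ and $a_{N-1}$ are never small together. For $\nu>0$ let $j_\nu(x)=(x/2)^{-\nu}J_\nu(x)$, where $J_\nu$ is the Bessel function, and put
\[
f(x)=j_\nu(Rx)-j_\nu'(Rx)=j_\nu(Rx)+\tfrac12Rx\,j_{\nu+1}(Rx).
\]
By Poisson's integral, $\hat f$ is a multiple of $(1-\ii\omega/R)(1-\omega^2/R^2)^{\nu-1/2}$ on $(-R,R)$ and vanishes elsewhere. So $f$ is of type (B) with bandwidth $R$. Its coefficients turn out to be generalised Hermite polynomials, a classical connection; see~\cite{Rosenblum}.

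\begin{theorem}\label{thm:bessel}
For this $f$ and equispaced points on $[-1,1]$,
\[
\limsup_{n\to\infty}\frac{\cle}{\sqrt{\log n}}\le\frac{\sqrt{6+2\nu}}{R}.
\]
Equivalently, $\limsup_{n\to\infty}\cle/\ell_f(n^{3+\nu})\le1$.
\end{theorem}

\begin{proof}
The points satisfy~\eqref{eq:centred} and $\sum_ix_i^2\ge n/3$. Put $s=\ell R/\sqrt2$ and fix $\eta>0$. We show that the right-hand side of \eqref{eq:cvupper} is positive for large $n$ whenever $s^2\ge(3+\nu+\eta)\log n$.

In terms of Laguerre polynomials, the orthonormal polynomials for the weight $|s|^{2\nu+1}e^{-s^2}$ are
\[
H_{2m}(s)=(-1)^m\sqrt{\tfrac{m!}{\Gamma(m+\nu+1)}}\,L_m^{\nu}(s^2),\qquad H_{2m+1}(s)=(-1)^m\sqrt{\tfrac{m!}{\Gamma(m+\nu+2)}}\,sL_m^{\nu+1}(s^2).
\]
Comparison of leading coefficients gives their recurrence
\begin{equation}\label{eq:rec}
sH_k=b_{k+1}H_{k+1}+b_kH_{k-1},\qquad b_{2m}^2=m,\quad b_{2m+1}^2=m+\nu+1 .
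\end{equation}
Apply the generating function $\sum_mL_m^\nu(x)v^m/\Gamma(m+\nu+1)=e^vj_\nu(2\sqrt{xv})$ \cite[(5.1.16)]{Szego} with $x=s^2$ and $v=z^2/2$, for the orders $\nu$ and $\nu+1$. This gives
\[
a_{2m}^2=\frac{\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m+\nu+1)}H_{2m}(s)^2,\qquad a_{2m+1}^2=\frac{\Gamma(m+\frac32)}{\sqrt\pi\,\Gamma(m+\nu+2)}H_{2m+1}(s)^2 .
\]
Thus $a_k^2\asymp(k+1)^{-\nu-1/2}H_k(s)^2$.

One step of \eqref{eq:rec} at index $k\ge1$, in either direction, multiplies the larger modulus of two consecutive values by at most $C(1+s/\sqrt k)$. Also $\prod_{k=N-j}^{N-1}\sqrt{n/k}\le C^j$ for $j<N$. Hence \eqref{eq:dom} holds with $\rho=C(1+\ell/\sqrt n)$, and in our range $\rho\le\varepsilon_0\ell$ for large $n$. Let $m=\lfloor N/2\rfloor$ and $\Sigma=H_{2m}^2+H_{2m-1}^2$. Since $|a_{N-2}|\le\rho\mathcal E$, Lemma~\ref{lem:cvfit}(b) gives
\begin{equation}\label{eq:Sigma}
\sum_ir_i(\ell)^2\ge c\,n^{-\nu-1/2}s^{-4}\,\Sigma(s).
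\end{equation}

It remains to bound $\Sigma$ from below. We use a Sonin-type energy argument. For $H=H_{2m}$, the differentiation formula and the differential equation of the Laguerre polynomials read
\[
H'=2\sqrt m\,H_{2m-1},\qquad H''=qH'-4mH,\qquad q(s)=2s-(2\nu+1)/s .
\]
So $\Sigma=H^2+H'^2/(4m)$ and $\Sigma'=qH'^2/(2m)$. In particular, $\Sigma$ is non-decreasing for $s^2\ge\nu+1/2$. The function $\tilde\Sigma=\Sigma-qHH'/(4m)$ satisfies
\[
\tilde\Sigma'=q\tilde\Sigma-q'HH'/(4m).
\]
Because $|HH'|\le\sqrt m\,\Sigma$, on $[1,n^{1/4}]$ we have $\tilde\Sigma\sim\Sigma$ and $(\log\tilde\Sigma)'=q+O(n^{-1/2})$. Thus $\Sigma(s)\asymp\Sigma(1)s^{-2\nu-1}e^{s^2}$ on this interval.

Fej\'er's formula \cite[Theorem~8.22.1]{Szego} states that, locally uniformly in $x>0$,
\[
L_m^\nu(x)=\pi^{-1/2}e^{x/2}x^{-\nu/2-1/4}m^{\nu/2-1/4}\big[\cos\big(2\sqrt{mx}-\tfrac{\nu\pi}2-\tfrac\pi4\big)+O(m^{-1/2})\big].
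\]
It shows that $\max_{[1,2]}\Sigma\ge cn^{-1/2}$. Consequently,
\[
\Sigma(s)\ge cn^{-1/2}s^{-2\nu-1}e^{s^2}\qquad\text{for }1\le s\le n^{1/4}.
\]
For these $s$ the right-hand side of~\eqref{eq:Sigma} is at least $cn^{-1-\nu}s^{-2\nu-5}e^{s^2}$. This dominates $n^2\log s$ when $s^2\ge(3+\nu+\eta)\log n$. For $n^{1/4}\le s\le n$, monotonicity gives $\Sigma(s)\ge e^{\sqrt n/2}$. For $s\ge n$, induction in~\eqref{eq:rec} gives $H_{k+1}\ge sH_k/(2b_{k+1})\ge c\sqrt s\,H_k>0$ for $k<N$, so $\Sigma(s)\ge c(cs)^{2m}$. In both of these ranges \eqref{eq:Sigma} again dominates $n^2\log s$.
\end{proof}

\subsection{Nearly collinear points}

Moving one point slightly off a line is enough to destroy the CV lower bounds.

\begin{theorem}\label{thm:counter}
If $d\ge2$, there are a function $f$ of type (B) and sets $X_n\subset\Omega$ such that $\cle\to\delta$.
\end{theorem}

\begin{proof}
Let $\hat g$ be the indicator of the unit ball, and let $f$ be the multiple of $\partial_2g$ with $\partial_2f(0)=1/\delta$. Then $f$ vanishes on the first coordinate axis. Fix $n\ge3$. In the plane of the first two coordinates take
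\[
x_i=(\varepsilon i,0)\quad(i<n),\qquad x_n=(\varepsilon n,\eta),\qquad\eta=\varepsilon^{n-3/2}.
\]
We show that the estimator tends to $\delta$ as $\varepsilon\to0$. Choosing a small $\varepsilon$ for each $n$ then proves the theorem. In this proof constants may depend on $n$, and $\sim$ refers to $\varepsilon\to0$, uniformly in $\ell\ge\delta$.

Let $G$ be the inverse Gram matrix of the collinear points $(\varepsilon i,0)$, $i\le n$, and let $\mathbf e$ be the last unit vector of $\R^n$. Then
\[
K_\ell(X_n)=D(G^{-1}+\vartheta\,\mathbf e\mathbf e^\intercal)D,\qquad\vartheta=e^{\eta^2/\ell^2}-1\sim\frac{\eta^2}{\ell^2},
\]
where $D=\operatorname{diag}(1,\dots,1,e^{-\eta^2/(2\ell^2)})$. For $i<n$, the number $Y_i=G_{ii}-G_{in}^2/G_{nn}$ is the reciprocal of the variance at $x_i$ given $X_n\setminus\{x_i,x_n\}$. By \eqref{eq:loo} and \eqref{eq:floater} there are constants $A_i,B_i>0$ with
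\[
G_{ii}\sim A_i(\ell/\varepsilon)^{2n-2},\qquad Y_i\sim B_i(\ell/\varepsilon)^{2n-4}.
\]
Hence $G_{in}^2/G_{nn}\sim G_{ii}$ and $\vartheta G_{nn}\to\infty$. The Sherman--Morrison formula gives $\eta^2/V_n\sim\ell^2$ and, for $i<n$,
\[
\frac{\eta^2}{V_i}=\eta^2Y_i+\frac{\eta^2G_{in}^2}{G_{nn}(1+\vartheta G_{nn})}\sim B_i\varepsilon\ell^{2n-4}+\frac{A_i}{A_n}\ell^2 .
\]

The only non-zero observation is $f(x_n)\sim\eta/\delta$. Thus $r_n^2\sim\ell^2/\delta^2$. For $i<n$, \eqref{eq:loo} and the Schur complement identity $Y_i=1/V_i-V_n[K_\ell(X_n)^{-1}]_{in}^2$ give $r_i^2=r_n^2(1-Y_iV_i)$. Here $Y_iV_i\to0$ locally uniformly in $\ell$. Therefore
\[
\cl(\ell)-2n\log\eta\to n\big(\ell^2/\delta^2-2\log\ell\big)+\text{const}
\]
locally uniformly on $[\delta,\infty)$. The limit has the unique minimiser $\delta$. For small $\varepsilon$ the left-hand side is also at least $\ell^2/(2\delta^2)-C(1+|\log\ell|)$ for all $\ell\ge\delta$. So minimisers exist, stay bounded, and tend to $\delta$.
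\end{proof}

\section{Discussion}

The lower bounds for both estimators are lengthscales at which the squared RKHS norm of the response reaches a threshold. The optimal threshold is $n^{1+1/d}$ for maximum likelihood in dimension $d$ and $n^3$ for cross-validation on the line. The ML bound needs no assumption on the points in any dimension, whereas a CV bound of this kind holds for all points only if $d=1$.

Some questions about cross-validation remain. We have shown that the constant $6$ is optimal for the family of bandlimited functions, but we have not found the asymptotics for each individual function, and we prove no CV upper bound for type (P). For $d\ge2$ we do not claim that the threshold $h_n^{-1/2}$ is optimal. Finally, as in~\cite{PK}, the scale parameter of the kernel is fixed throughout.

\end{document}
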